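# A Pointwise Ergodic Theorem in $L^1$ for Even Nonlinear Dirichlet Forms

Claude

*Autonomous unpublished manuscript*

Let $S$ be the semigroup of steepest descent for an even, densely defined nonlinear Dirichlet form on a $\sigma$-finite measure space. For every integrable $f$ the time averages of $S(t)f$ converge almost everywhere, and their maximal function and $r$-variation ($r>2$) are of weak type $(1,1)$, with constants independent of the form. The trajectory itself converges almost everywhere along each lacunary sequence of times, and along any sequence tending to infinity if $f\in L\log L$. The ergodic theorem is false without evenness, and the weak type inequality is false for general odd, order-preserving nonexpansive maps.

## Introduction

Let $\varphi\colon L^2(m)\to[0,+\infty]$ be a l.s.c. convex function with dense domain and $\varphi(0)=0$, and let $u(t)=S(t)f$ be the solution of

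$$\dot u(t)\in-\partial\varphi(u(t)),\qquad u(0)=f.$$

If $S$ preserves order and is nonexpansive in $L^\infty$, then $\varphi$ is called a *nonlinear Dirichlet form*, and $S$ extends to $L^1$. We prove that if $\varphi$ is also *even*, then $S$ obeys the individual ergodic theorem. For every $f\in L^1$ the means

$$A_\tau f=\frac1\tau\int_0^\tau S(t)f\,dt$$

converge almost everywhere as $\tau\to\infty$, and

$$m\Big\{\sup_{\tau>0}|A_\tau f|>\lambda\Big\}\leqslant \frac C\lambda\,\|f\|_1$$

with an absolute constant $C$. No homogeneity, growth condition, compactness or Sobolev inequality is assumed. The theorem covers the $p$-Laplace and total variation flows, their nonlocal and graph analogues, and the heat flow of the Cheeger energy on a metric measure space.

Bruck [7] proved that steepest descent converges weakly in Hilbert space when a minimum exists, and strongly when $\varphi$ is even. Baillon [3] showed that strong convergence can fail otherwise. Nonlinear *mean* ergodic theorems begin with [2]; for order-preserving maps of $L^1$ see Krengel and Lin [15]. The pointwise theory met an obstacle in an example of Krengel [14]: an order-preserving map, nonexpansive in every $L^p$, whose Cesàro means fail to converge a.e. for a bounded function. Wittmann [22] obtained a nonlinear form of Hopf's theorem by changing the averages. He used the recursively defined sums $s_{n+1}=f+Us_n$, which for nonlinear $U$ are in general not sums along the orbit of $f$. Our theorem concerns the orbit itself. The maximal function of the $p$-Laplace flow has been studied by Bortz, Egert and Saari [5], who estimate its energy rather than its size.

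For linear semigroups the ergodic theorem in $L^1$ is due to Hopf [11] and to Dunford and Schwartz [10]. In the self-adjoint case averaging is unnecessary in $L^p$, $p>1$, and in $L\log L$ (Stein [21], Rota [20]), but Ornstein [17] showed that the even powers of a self-adjoint Markov operator can diverge for $f\in L^1$. Variational inequalities were proved in $L^1$ for measure-preserving transformations by Jones, Kaufman, Rosenblatt and Wierdl [12], and in $L^p$, $p>1$, for symmetric diffusion semigroups by Le Merdy and Xu [16].

Our results rest on one inequality, Theorem 1. It shows that, for $f\in L^1$, sampling the trajectory at times whose ratios are at least $1+\delta$ costs only a factor of order $\log(2+1/\delta)$ in the weak type estimate. This gives more than convergence of the means. For every finite $q\geqslant1$,

$$\frac1\tau\int_0^\tau|S(t)f-S(\infty)f|^q\,dt\to0\quad\text{a.e.},$$

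where $S(\infty)f$ is the limit of $S(t)f$ in measure. The same inequality contains nonlinear versions of the theorems of Stein and Rota. In Section 3 we show that neither evenness nor the gradient structure can simply be omitted.

Since $S$ is not additive, we cannot estimate the good and bad parts of $f$ separately. We decompose the trajectory instead, by letting a second solution pursue a truncation of it under a force of size at most $\kappa/t$. The pursuer satisfies $L^2$ estimates and is close to its target outside a small set. This device is related to the filling scheme of Chacon and Ornstein [8], and to the use of an obstacle problem in place of the Calderón–Zygmund decomposition in [18]. The oscillation of the pursuer is controlled by the reflection argument of [7, Theorem 5]. We apply that argument to a nonlinear function of the whole future of the trajectory, namely the play operator of hysteresis theory [13] run backward in time, in the spirit of the pathwise martingale inequalities of [1].

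## 1. A Weak Type Inequality

In what follows $(X,m)$ is a $\sigma$-finite measure space and all functions are real. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The letter $C$ denotes absolute constants, and $C_r$ constants depending only on $r$. For $c>0$ put

$$T_c(s)=\max(-c,\min(s,c)),\qquad G_c(s)=s-T_c(s).$$

**Definition.** A *nonlinear Dirichlet form* is a l.s.c. convex function $\varphi\colon L^2\to[0,+\infty]$, with dense domain and $\varphi(0)=0$, such that

$$\varphi(y-p(y-z))+\varphi(z+p(y-z))\leqslant\varphi(y)+\varphi(z)\tag{1.1}$$

for all $y,z\in L^2$ and all nondecreasing 1-Lipschitz $p\colon\mathbb R\to\mathbb R$ with $p(0)=0$.

Condition (1.1) is equivalent to the one in the Introduction; see Cipriani and Grillo [9] and [19, Proposition 3 and Corollary 5]. We shall use only (1.1).

We need the following facts from Brézis [6, Lemma 3.1 and Theorem 3.6]. If $g\in L^2_{\rm loc}([a,\infty);L^2)$, then

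$$\dot y+\partial\varphi(y)\ni g\tag{1.2}$$

has, for each initial value $y(a)\in L^2$, a unique continuous solution which is locally absolutely continuous on $(a,\infty)$. The function $\varphi(y)$ is integrable on bounded intervals. Two solutions satisfy

$$\|y_1(t)-y_2(t)\|\leqslant\|y_1(a)-y_2(a)\|+\int_a^t\|g_1-g_2\|\,ds.$$

If $\varphi(y(a))<\infty$, then on bounded intervals $\|\dot y\|$ is square integrable, $\varphi(y)$ is absolutely continuous, and

$$\|\dot y\|^2+(d/dt)\,\varphi(y)=(g,\dot y)\quad\text{a.e.}\tag{1.3}$$

In that case we always take the version of $y$ for which $t\mapsto y(t,x)$ is locally absolutely continuous for almost every $x$.

If $\xi\in\partial\varphi(y)$ and $\zeta\in\partial\varphi(z)$, then (1.1) and the two subgradient inequalities give $(\xi-\zeta,p(y-z))\geqslant0$. By scaling, this holds for every nondecreasing Lipschitz $p$ with $p(0)=0$. This is the complete accretivity of Bénilan and Crandall [4]. With $P(s)=\int_0^sp$, two solutions of (1.2) therefore satisfy

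$$\frac d{dt}\int P(y_1-y_2)\,dm\leqslant(g_1-g_2,\;p(y_1-y_2)).\tag{1.4}$$

The choice $p=G_c$ shows that $S(t)$ is nonexpansive for the $L^\infty$ norm. The choice $p(s)=T_1(s/\varepsilon)$, $\varepsilon\downarrow0$, shows the same for the $L^1$ norm. As $S(t)0=0$, the semigroup extends by continuity from $L^1\cap L^2$ to $L^1$. Its trajectories are continuous in measure, and we take jointly measurable versions of them.

For $0\leqslant\delta\leqslant1$, call a set $E\subset(0,\infty)$ *$\delta$-sparse* if $t\geqslant(1+\delta)s$ whenever $s<t$ belong to $E$. Every set is $0$-sparse. For a real function $y$ on $E$ let

$$V_r(y;E)=\sup_{t\in E}|y(t)|+\sup_{t_0<\dots<t_n\text{ in }E}\Big(\sum_i|y(t_i)-y(t_{i-1})|^r\Big)^{1/r}.$$

This is a norm in $y$. For a trajectory it is computed at each point of $X$.

**Theorem 1.** *Let $\varphi$ be an even nonlinear Dirichlet form, $r>2$, $0\leqslant\delta\leqslant1$, and $E$ a countable $\delta$-sparse set. Then for all $f\in L^1$ and $\lambda>0$,*

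$$m\{V_r(S(\cdot)f;E)>\lambda\}\leqslant\frac{C_r}\lambda\int|f|\,\log\Big(2+\min\Big(\frac{|f|}\lambda,\frac1\delta\Big)\Big)\,dm,\tag{1.5}$$

*where $1/0=\infty$.*

We precede the proof with two lemmas. Fix a nonzero $f\in L^1\cap L^2$, let $u(t)=S(t)f$, and put

$$\omega(\Lambda)=\int|f|\min(1,|f|/\Lambda)\,dm\leqslant\|f\|_1.$$

Then $\omega(\Lambda)$ is nonincreasing and $\Lambda\omega(\Lambda)$ is nondecreasing. Let $\mu$ be the measure $t^{-1}dt\,dm$ on $(0,\infty)\times X$.

Given $0<\eta\leqslant\Lambda\leqslant\kappa$, choose $a>0$ with

$$a\,\varphi(u(a))\leqslant\Lambda\omega(\Lambda).\tag{1.6}$$

There are arbitrarily small such $a$, because $\varphi(u)$ is integrable near $0$. The *pursuer of level $\Lambda$ and strength $\kappa$* is the solution $v$ on $[a,\infty)$ of

$$\dot v+\partial\varphi(v)\ni g,\qquad g=\frac\kappa t\,T_1\Big(\frac{T_\Lambda u-v}\eta\Big),\qquad v(a)=T_\Lambda u(a).\tag{1.7}$$

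It exists by Picard iteration, since $g$ is a Lipschitz function of $v\in L^2$, uniformly for $t\geqslant a$. We write

$$b=T_\Lambda u-v,\qquad\xi=g-\dot v\in\partial\varphi(v),\qquad\Omega=\{(t,x):t\geqslant a,\ |b(t,x)|>\eta\}.$$

**Lemma 1.** *Let $\varphi$ be a nonlinear Dirichlet form and $\omega=\omega(\Lambda)$. Then $|v|\leqslant\Lambda$, $|b|\leqslant2\Lambda t|g|/\kappa$, and*

(i) $\int_a^\infty\|g\|_1\,dt\leqslant\omega$ *and* $\mu(\Omega)\leqslant\omega/\kappa$;

(ii) $\int_a^\infty\varphi(v)\,dt\leqslant\int_a^\infty(\xi,v)\,dt\leqslant\Lambda\omega$;

(iii) $\int_a^\infty t\|\dot v\|^2\,dt\leqslant5\kappa\omega$;

(iv) *if $0<\delta\leqslant1$ and $E\subset[2a,\infty)$ is $\delta$-sparse, then*

$$\sum_{t\in E}\|b(t)\|_1\leqslant\Big(1+\frac{4\Lambda}{\kappa\delta}\Big)\omega.$$

*Proof.* Where $v>\Lambda$ we have $g<0$, and where $v<-\Lambda$ we have $g>0$. Applying (1.4) to $v$ and $0$ with $p=G_\Lambda$, we see that $\|G_\Lambda v\|$ is nonincreasing. It vanishes at $a$, so $|v|\leqslant\Lambda$. Hence $|b|\leqslant2\Lambda$, and since $\eta\leqslant\Lambda$,

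$$|b|\leqslant2\Lambda\,|T_1(b/\eta)|=2\Lambda t|g|/\kappa.$$

Let $\gamma(t)=\|G_\Lambda u(t)\|_1$. This function is nonincreasing, by (1.4) for $u$ and $0$ with $p(s)=T_1(G_\Lambda(s)/\varepsilon)$ and $\varepsilon\downarrow0$. The primitive of $T_\Lambda$ is $\frac12T_\Lambda(s)^2+\Lambda|G_\Lambda(s)|$, which is at most $\min(s^2,\Lambda|s|)$. So (1.4) with $p=T_\Lambda$ gives

$$\tfrac12\|v(a)\|^2+\Lambda\gamma(a)\leqslant\Lambda\omega.\tag{1.8}$$

(i) In the sum $u-v=G_\Lambda u+b$ the two terms never have opposite signs, because $|v|\leqslant\Lambda$. Thus $\|u-v\|_1=\gamma+\|b\|_1$. Moreover, wherever $g\neq0$, the difference $u-v$ is nonzero and has the sign of $g$. Apply (1.4) to $u$ and $v$ with $p(s)=T_1(s/\varepsilon)$, integrate in time, and let $\varepsilon\downarrow0$. By monotone convergence,

$$\|b(t)\|_1+\int_s^t\|g\|_1\leqslant\|b(s)\|_1+\gamma(s)-\gamma(t)\qquad(a\leqslant s\leqslant t).\tag{1.9}$$

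Since $b(a)=0$, we obtain $\int_a^\infty\|g\|_1\leqslant\gamma(a)\leqslant\omega$. On $\Omega$ we have $|g|=\kappa/t$, so $\kappa\mu(\Omega)\leqslant\omega$.

(ii) We have $\varphi(v)\leqslant(\xi,v)$ because $\varphi(0)=0$. By (1.8),

$$\int_a^t(\xi,v)\leqslant\tfrac12\|v(a)\|^2+\int_a^t(g,v)\leqslant\tfrac12\|v(a)\|^2+\Lambda\gamma(a)\leqslant\Lambda\omega.$$

(iii) Taking $z=0$ and $p=T_\Lambda$ in (1.1) gives $\varphi(v(a))\leqslant\varphi(u(a))$. By (1.3), $\|\dot v\|^2+2(d/dt)\varphi(v)\leqslant\|g\|^2$. Multiply by $t$ and integrate by parts. Since $t|g|\leqslant\kappa$,

$$\int_a^\infty t\|\dot v\|^2\leqslant2a\varphi(v(a))+2\int_a^\infty\varphi(v)+\kappa\int_a^\infty\|g\|_1\leqslant4\Lambda\omega+\kappa\omega.$$

(iv) For $t\in E$ put $t^-=t/(1+\delta)$. Average (1.9) over $s\in[t^-,t]$ with respect to $ds/s$, a measure of total mass $\log(1+\delta)\geqslant\delta/2$. The pointwise bound for $b$ gives

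$$\|b(t)\|_1\leqslant\frac{4\Lambda}{\kappa\delta}\int_{t^-}^t\|g\|_1+\gamma(t^-)-\gamma(t).$$

The intervals $(t^-,t)$ are disjoint, and summing over $E$ proves (iv). Q.E.D.

Evenness is needed for the next step.

**Lemma 2.** *Let $\varphi$ be an even nonlinear Dirichlet form, and let $v$ be a pursuer with $\Lambda=\kappa=\lambda$. Then for $r>2$,*

$$\int V_r(v;[a,\infty))^r\,dm\leqslant C_r\lambda^{r-1}\|f\|_1.$$

*Proof.* Put $J=\lambda\|f\|_1$. For $z\in L^2$,

$$\varphi(z)=\varphi(-z)\geqslant\varphi(v)+(\xi,-z-v),$$

so $-(\xi,z)\leqslant\varphi(z)+(\xi,v)$. If also $|z|\leqslant\lambda$, it follows that

$$(\dot v,z-v)=(g,z-v)+(\xi,v)-(\xi,z)\leqslant e(t)+\varphi(z),\tag{1.10}$$

where $e=2\lambda\|g\|_1+2(\xi,v)\geqslant0$. By Lemma 1, $\int_a^\infty e\leqslant4J$.

For $k\geqslant0$ let $I_k=[2^ka,2^{k+1}a)$. Choose $t_k\in I_k$ at which $\varphi(v)$ does not exceed its mean over $I_k$. Then

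$$\sum_kt_k\,\varphi(v(t_k))\leqslant2\int_a^\infty\varphi(v)\leqslant2J.\tag{1.11}$$

Fix $\rho>0$ and an integer $K$, and define, backward in $k$,

$$y_K=v(t_K),\qquad y_k=v(t_k)+T_\rho(y_{k+1}-v(t_k)).$$

Then $|y_k-v(t_k)|\leqslant\rho$. Also $y_k$ lies between $v(t_k)$ and $y_{k+1}$, so $|y_k|\leqslant\lambda$. By (1.1), $\varphi(y_k)\leqslant\varphi(y_{k+1})+\varphi(v(t_k))$, whence $\varphi(y_k)\leqslant\sum_{j\geqslant k}\varphi(v(t_j))$. Changing the order of summation and using (1.11),

$$\sum_{k<K}(t_{k+1}-t_k)\,\varphi(y_{k+1})\leqslant2J.\tag{1.12}$$

Apply the inequality $s^2\geqslant T_\rho(s)^2+2\rho|G_\rho(s)|$ to $s=y_{k+1}-v(t_k)$, for which $G_\rho(s)=y_{k+1}-y_k$. We get

$$\begin{aligned}\|y_k-v(t_k)\|^2+2\rho\|y_{k+1}-y_k\|_1&\leqslant\|y_{k+1}-v(t_k)\|^2\\&=\|y_{k+1}-v(t_{k+1})\|^2+2\int_{t_k}^{t_{k+1}}(\dot v,\,y_{k+1}-v)\,dt.\end{aligned}$$

The squared norms telescope, and (1.10) and (1.12) yield

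$$\rho\sum_{k<K}\|y_{k+1}-y_k\|_1\leqslant6J.\tag{1.13}$$

For a real function $y$ let $N_\rho(y)$ be the supremum of the number of nonoverlapping intervals $[s,t]$ with $|y(t)-y(s)|>\rho$. Let $\bar v(t)=v(t_k)$ for $t\in I_k$. An increment of the sequence $(v(t_k))_{k\leqslant K}$ exceeding $3\rho$ in absolute value forces an increment of $(y_k)$ exceeding $\rho$. Letting $K\to\infty$, we conclude from (1.13) that

$$\rho^2\int N_{3\rho}(\bar v)\,dm\leqslant6J.$$

Next let $o_k=\int_{I_k}|\dot v|\,dt$, so that $o_k^2\leqslant\int_{I_k}t|\dot v|^2\,dt$. Consider increments of $v-\bar v$ over nonoverlapping intervals. Those lying inside $I_k$ have squares summing to at most $o_k^2$. One leading from $I_k$ to a later $I_l$ has square at most $2o_k^2+2o_l^2$. Each $I_k$ is left at most once and entered at most once, so $\rho^2N_\rho(v-\bar v)\leqslant5\sum o_k^2$. Since $N_{4\rho}(v)\leqslant N_{3\rho}(\bar v)+N_\rho(v-\bar v)$, Lemma 1(iii) gives

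$$\rho^2\int N_{4\rho}(v)\,dm\leqslant31J\qquad\text{for all }\rho>0.\tag{1.14}$$

All increments of $v$ are at most $2\lambda$ in absolute value. Grouping them dyadically by size, any sum of their $r$th powers over nonoverlapping intervals is at most

$$R=\sum_{j\geqslant0}(2^{1-j}\lambda)^r\,N_{2^{-j}\lambda}(v).$$

Since $r>2$, (1.14) gives $\int R\,dm\leqslant C_r\lambda^{r-2}J$. Finally $V_r(v;[a,\infty))\leqslant|v(a)|+2R^{1/r}$, and $\int|v(a)|^r\,dm\leqslant\lambda^{r-1}\|f\|_1$. Q.E.D.

*Proof of Theorem* 1. By monotone convergence we may assume that $E$ is finite. We may then assume $\delta>0$, since a finite set is $\delta$-sparse for some positive $\delta$ and the right side of (1.5) is largest at $\delta=0$. We may also assume $0\neq f\in L^1\cap L^2$. Indeed, $|T_jf|\leqslant|f|$ and $S(t)T_jf\to S(t)f$ in $L^1$ as $j\to\infty$, so the general case follows from Fatou's lemma along a subsequence.

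Let $n\geqslant0$ be the least integer with $2^n\geqslant1/\delta$. Choose $a\leqslant\frac12\min E$ satisfying (1.6) for $\Lambda=\lambda$, and hence for all $\Lambda\geqslant\lambda$. Put $\eta=\lambda/(24(n+1)\operatorname{card}E)$. With these $a$ and $\eta$, let $v_i$ be the pursuer of level and strength $2^i\lambda$, for $0\leqslant i\leqslant n$. Let $v_{n+1}$ be the pursuer of level $\lambda$ and strength $2^n\lambda$. Denote the corresponding exceptional sets by $\Omega_i$.

Put $w=T_\lambda u$ and $w_i=T_\lambda v_i$. Then $w_0=v_0$ and $w_{n+1}=v_{n+1}$. Since $T_\lambda T_\Lambda=T_\lambda$ for $\Lambda\geqslant\lambda$, we have $|w-w_i|\leqslant\eta$ outside $\Omega_i$. Therefore

$$z_i=G_{2\eta}(w_{i+1}-w_i)\qquad(0\leqslant i\leqslant n)$$

vanishes outside $\Omega_i\cup\Omega_{i+1}$. It also vanishes at $t=a$.

Let $\omega_i=\omega(2^i\lambda)$ for $i<n$, and $\omega_n=\|f\|_1$. Since $|\dot z_i|\leqslant|\dot v_i|+|\dot v_{i+1}|$, Lemma 1 gives

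$$\mu(\Omega_i\cup\Omega_{i+1})\leqslant\frac{2\omega_i}{2^i\lambda},\qquad\int_a^\infty t\|\dot z_i\|^2\,dt\leqslant30\cdot2^i\lambda\,\omega_i.$$

The derivative $\dot z_i$ is zero almost everywhere on $\{z_i=0\}$. In the Cauchy–Schwarz inequality the factors $2^i\lambda$ cancel, and we find

$$\int_a^\infty\|\dot z_i\|_1\,dt\leqslant8\omega_i.\tag{1.15}$$

Now $w$ differs from $v_0+\sum_{i=0}^nz_i+(w-v_{n+1})$ by at most $2(n+1)\eta$. We always have $V_r(y;E)\leqslant3\sum_{t\in E}|y(t)|$, and $V_r(y;E)\leqslant2\int_a^\infty|\dot y|$ if $y$ is locally absolutely continuous with $y(a)=0$. By the choice of $\eta$,

$$V_r(w;E)\leqslant V_r(v_0;E)+h+\lambda/4,$$

where

$$h=2\sum_{i=0}^n\int_a^\infty|\dot z_i|\,dt+3\sum_{t\in E}|w(t)-v_{n+1}(t)|.$$

By (1.15) and Lemma 1(iv), $\|h\|_1\leqslant16\sum_{i<n}\omega_i+31\|f\|_1$. Moreover $n\leqslant1+\log_2(1/\delta)$, and

$$\sum_{i<n}\omega_i\leqslant\int|f|\min\big(n,\;3+\log_2^+(|f|/\lambda)\big)\,dm.$$

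Thus, by Lemma 2 and Chebyshev's inequality, the set on which $V_r(v_0;E)>\lambda/4$ or $h>\lambda/4$ has measure at most the right side of (1.5). Outside this set $V_r(w;E)\leqslant3\lambda/4$. There $|T_\lambda u|<\lambda$ on $E$, so $u=w$ on $E$ and $V_r(u;E)<\lambda$. Q.E.D.

*Remark.* The maximal theorem of Stein follows for these semigroups. Let $f\in L^1\cap L^\infty$ and let $E$ be countable. Since $|S(t)f|\leqslant\lambda+|S(t)G_\lambda f|$, Theorem 1 with $\delta=0$ gives

$$m\Big\{\sup_{t\in E}|S(t)f|>2\lambda\Big\}\leqslant\frac C\lambda\int_{|f|>\lambda}|f|\log(2+|f|/\lambda)\,dm.$$

Integration against $\lambda^{p-1}d\lambda$ yields $\|\sup_E|S(t)f|\,\|_p\leqslant C_p\|f\|_p$ for $1<p<\infty$.

## 2. Almost Everywhere Convergence

Let $\varphi$ be an even nonlinear Dirichlet form. By [7, Theorem 5], $S(t)f$ converges in $L^2$ to a limit $S(\infty)f$ for each $f\in L^2$. By Fatou's lemma $S(\infty)$ is nonexpansive for the $L^1$ norm, so it too extends to $L^1$. Approximation in $L^1$ shows that, for every $f\in L^1$, $S(t)f$ converges in measure to $S(\infty)f$ as $t\to\infty$, and to $f$ as $t\to0$.

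**Theorem 2.** *Let $\varphi$ be an even nonlinear Dirichlet form, $f\in L^1$, and $(t_k)$ a sequence of positive times. Suppose that either*

(a) *the set $\{t_k\}$ is $\delta$-sparse for some $\delta>0$, or*

(b) $\int|f|\log(2+|f|)\,dm<\infty$.

*Then $S(t_k)f\to S(\infty)f$ a.e. if $t_k\to\infty$, and $S(t_k)f\to f$ a.e. if $t_k\to0$.*

*Proof.* In either case the right side of (1.5), with $E=\{t_k\}$ and $r=3$, tends to $0$ as $\lambda\to\infty$. Hence $V_3(S(\cdot)f;E)<\infty$ a.e., and at such points $S(t_k)f$ converges. Convergence in measure identifies the limit. Q.E.D.

We come to the ergodic theorem. Its proof uses the slow growth of the constant in (1.5) as $\delta\to0$.

**Theorem 3.** *Let $\varphi$ be an even nonlinear Dirichlet form, $f\in L^1$, and $1\leqslant q<\infty$. Then*

$$m\Big\{\sup_{\tau>0}\Big(\frac1\tau\int_0^\tau|S(t)f|^q\,dt\Big)^{1/q}>\lambda\Big\}\leqslant\frac{Cq}\lambda\,\|f\|_1\qquad(\lambda>0),\tag{2.1}$$

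*and almost everywhere*

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau|S(t)f-S(\infty)f|^q\,dt=0,\tag{2.2}$$

$$\lim_{\tau\to0}\frac1\tau\int_0^\tau|S(t)f-f|^q\,dt=0.\tag{2.3}$$

*In particular $A_\tau f\to S(\infty)f$ a.e. as $\tau\to\infty$. Assertions* (2.1) *and* (2.2) *also hold with the discrete means $N^{-1}\sum_{t=1}^N$ in place of $\tau^{-1}\int_0^\tau dt$.*

*Proof.* Let $u(t)=S(t)f$ in the continuous case and $u(t)=S(\lceil t\rceil)f$ in the discrete case. Let $\ell_\lambda(x)$ be the measure of $\{t:|u(t,x)|>\lambda\}$ with respect to $dt/t$. We claim that

$$m\{\ell_\lambda>\delta\}\leqslant C\log(1/\delta)\,\|f\|_1/\lambda\qquad(0<\delta\leqslant\tfrac12).\tag{2.4}$$

Choose independent random times $s_k\in[e^{k\delta},e^{(k+1)\delta})$, $k\in\mathbb Z$, each with law $dt/(\delta t)$. The set $\{s_k\}$ is the union of two $\delta$-sparse sets, according to the parity of $k$. The set $\{\lceil s_k\rceil\}$ is the union of five. Indeed, the positive integers up to $1/\delta$ form a $\delta$-sparse set. If $\lceil s_k\rceil>1/\delta$, then $\lceil s_k\rceil\leqslant e^{2\delta}s_k$, and we may separate these indices according to their residues modulo $4$. In both cases Theorem 1 gives, for every choice of the $s_k$,

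$$m\Big\{\sup_k|u(s_k)|>\lambda\Big\}\leqslant C\log(1/\delta)\,\|f\|_1/\lambda.$$

For fixed $x$, the events $|u(s_k,x)|>\lambda$ are independent and their probabilities add up to $\ell_\lambda(x)/\delta$. If $\ell_\lambda(x)>\delta$, then with probability at least $1-e^{-1}$ one of them occurs. Fubini's theorem now proves (2.4).

Apply (2.4) at the levels $2^j\lambda$, $j\geqslant0$, with $\delta_j=2^{-(q+1)(j+1)}$. The exceptional sets have total measure at most

$$C\sum_{j\geqslant0}(q+1)(j+1)2^{-j}\,\|f\|_1/\lambda\leqslant Cq\,\|f\|_1/\lambda.$$

Outside their union,

$$\int_{\{t:\,|u|>\lambda\}}|u|^q\,\frac{dt}t\leqslant\sum_{j\geqslant0}(2^{j+1}\lambda)^q\delta_j=\lambda^q.\tag{2.5}$$

Since $1/\tau\leqslant1/t$ on $(0,\tau)$, this implies $\tau^{-1}\int_0^\tau|u|^q\,dt\leqslant2\lambda^q$ for all $\tau$. Thus (2.1) holds.

Write $f^*=S(\infty)f$. For each $s\in[1,2]$, both $\{2^ks:k\geqslant1\}$ and $\{\lceil2^ks\rceil:k\geqslant1\}$ are $\frac13$-sparse, so $u(2^ks)\to f^*$ a.e. by Theorem 2. By Fubini's theorem, for almost every $x$ we have $u(2^ks,x)\to f^*(x)$ for almost every $s$. By (2.1) with exponent $q+1$, for almost every $x$ the functions $s\mapsto u(2^ks,x)$, $k\in\mathbb Z$, are bounded in $L^{q+1}(1,2)$. By uniform integrability the numbers

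$$c_k=\int_1^2|u(2^ks,x)-f^*(x)|^q\,ds$$

tend to $0$ as $k\to+\infty$, and they are bounded over $k\in\mathbb Z$. For $2^K\leqslant\tau<2^{K+1}$ the mean in (2.2) is at most $\sum_{k\leqslant K}2^{k-K}c_k$, which tends to $0$ as $K\to\infty$. This proves (2.2). The proof of (2.3) is the same, with $k\to-\infty$ and $f$ in place of $f^*$. Q.E.D.

The means also satisfy the variational inequality which is known from [12] for measure-preserving transformations.

**Theorem 4.** *Let $\varphi$ be an even nonlinear Dirichlet form and $r>2$. Then for all $f\in L^1$ and $\lambda>0$,*

$$m\{V_r(\tau\mapsto A_\tau f;\,(0,\infty))>\lambda\}\leqslant C_r\|f\|_1/\lambda.$$

*Proof.* For almost every $x$, $A_\tau f(x)$ is continuous in $\tau$, and each $A_\tau$ is nonexpansive in $L^1$. As in Theorem 1, it suffices to treat a finite set $E$ of values of $\tau$ and a nonzero $f\in L^1\cap L^2$.

Let $u(t)=S(t)f$, and let $v$ be a pursuer with $\eta=\Lambda=\kappa=\lambda$ and $a\leqslant\frac12\min E$. Put $v(t)=v(a)$ for $t<a$, and $b=T_\lambda u-v$ for all $t>0$. Then

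$$u=v+b\,1_{(0,a)}+y,\qquad y=b\,1_{[a,\infty)}+G_\lambda u.$$

We estimate $V_r(\,\cdot\,;E)$ for the means of the three terms. The mean of $v$ is $\int_0^1v(\tau s)\,ds$, which contributes at most $V_r(v;[a,\infty))$. The mean of the second term has the form $c/\tau$ on $E$, with $|c|\leqslant2\lambda a$, and contributes at most $2\lambda$. The kernel $\tau\mapsto\tau^{-1}1_{\{\tau>t\}}$ has supremum $1/t$ and total variation $2/t$, so the mean of $y$ contributes at most

$$3\int_a^\infty|b|\,\frac{dt}t+3\int_0^\infty|G_\lambda u|\,\frac{dt}t.$$

By Lemma 1 the first integral has $L^1$ norm at most $2\|f\|_1$. The second is controlled by (2.5) with $q=1$. Together with Lemma 2, this shows that both integrals and $V_r(v;[a,\infty))$ are at most $\lambda$ outside a set of measure $C_r\|f\|_1/\lambda$. There the total is at most $9\lambda$. Q.E.D.

We do not claim that the logarithm in (1.5), or the integrability condition in Theorem 2(b), is best possible.

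## 3. Two Counterexamples

Without evenness the ergodic theorem fails even for functions with moments of all orders. To see this we transplant Baillon's example to Gaussian space.

**Theorem 5.** *There are a nonlinear Dirichlet form on a probability space and a function $f\in\bigcap_{p<\infty}L^p$ such that, almost everywhere,*

$$\limsup_{\tau\to\infty}A_\tau f=+\infty,\qquad\liminf_{\tau\to\infty}A_\tau f=-\infty.$$

*Proof.* By [3] there is a proper l.s.c. convex function $\psi$ on $\ell^2$ which attains its minimum and has a trajectory $h(t)$ of steepest descent converging weakly but not strongly. The weak limit is a minimum point [7, Theorem 4]. We normalize so that the limit is $0$ and $\psi(0)=0$. Then $\|h(t)\|$ decreases to some $\rho>0$.

Starting at a positive time, we may assume $\|\dot h\|\leqslant L$. Replace $\psi$ by its infimal convolution with $L\|\cdot\|$. This preserves all subgradients of norm at most $L$, so $h$ is still a trajectory. Now $\psi$ is Lipschitz and nonnegative, and $\psi(0)=0$.

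Let $m$ be the standard Gaussian product measure on $X=\mathbb R^{\mathbb N}$. Let $W\colon\ell^2\to L^2$ be the isometry $(Wk)(x)=\sum k_ix_i$. If $y$ is a $C^1$ function of finitely many coordinates with bounded gradient, put

$$\varphi_0(y)=\int\psi(\nabla y)\,dm,$$

and put $\varphi_0(y)=+\infty$ otherwise. Let $\varphi$ be the l.s.c. envelope of $\varphi_0$ in $L^2$.

If $p$ is of class $C^1$ and $0\leqslant p'\leqslant1$, the gradients of $y-p(y-z)$ and $z+p(y-z)$ are

$$(1-p')\nabla y+p'\nabla z\qquad\text{and}\qquad p'\nabla y+(1-p')\nabla z.$$

Convexity of $\psi$ gives (1.1) for $\varphi_0$ and such $p$. The inequality passes to $\varphi$, and then to all admissible $p$, by approximation and lower semicontinuity. So $\varphi$ is a nonlinear Dirichlet form.

Gaussian integration by parts gives $\int\nabla y\,dm=W^*y$. By Jensen's inequality and the continuity of $\psi$, we have $\varphi(y)\geqslant\psi(W^*y)$ for all $y\in L^2$. Also $\varphi(Wk)\leqslant\psi(k)$, first for finitely supported $k$ and then for all $k$. If $\zeta\in\partial\psi(k)$, it follows that

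$$\varphi(y)\geqslant\psi(k)+(\zeta,W^*y-k)\geqslant\varphi(Wk)+(W\zeta,\,y-Wk).$$

Thus $W\zeta\in\partial\varphi(Wk)$. For the Gaussian variable $f=Wh(0)$ we therefore have $S(t)f=Wh(t)$ and $A_\tau f=W\bar h(\tau)$, where $\bar h(\tau)=\tau^{-1}\int_0^\tau h$.

By [7, Theorem 6], $\|\bar h(\tau)-h(\tau)\|\to0$. Hence $\bar h(\tau)\rightharpoonup0$ and $\|\bar h(\tau)\|\to\rho$. We can then choose $\tau_j\to\infty$ and an orthonormal sequence $(e_j)$ with $\sum\|\bar h(\tau_j)-\rho e_j\|<\infty$. It follows that $A_{\tau_j}f-\rho We_j\to0$ a.e. The $We_j$ are independent standard Gaussian variables, so almost surely they are unbounded above and below. Q.E.D.

If $\varphi$ is an even nonlinear Dirichlet form, then $U=S(1)$ is odd, preserves order, and is nonexpansive in $L^1$ and $L^\infty$. For a linear operator these properties suffice for the weak type inequality. In the nonlinear case they do not, so Theorem 3 depends on the gradient structure as well.

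**Theorem 6.** *There are a countable set $X$ with counting measure $m$ and an odd, order-preserving map $U$ on the functions on $X$, nonexpansive in $\ell^p$ for all $1\leqslant p\leqslant\infty$, with the following property. For each integer $K\geqslant1$ there is a nonzero, finitely supported $f\geqslant0$ with*

$$m\Big\{\sup_N\frac1N\sum_{n=1}^NU^nf\geqslant\frac13\Big\}\geqslant K\|f\|_1.$$

*Proof.* It suffices to construct a finite example for each $K$ and take the disjoint union. Let $M=4^{2^K}$. To each dyadic block $B\subset\{1,\dots,2^K\}$ of cardinality $2^k$, $0\leqslant k\leqslant K$, attach a row of $2^kM$ sites.

The map $U$ moves values one step forward along each row. The first site in the row of a singleton receives $0$. If $B$ has lower half $B'$ and upper half $B''$, let $\alpha$ and $\beta$ be the values at the last sites of their rows. The first site in the row of $B$ receives

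$$\beta+T_c(\alpha-\beta)=\operatorname{median}(\alpha,\,\beta-c,\,\beta+c),\qquad c=4^{\max B'}.$$

This expression is odd and nondecreasing in $(\alpha,\beta)$, and is 1-Lipschitz for the maximum norm. Each site feeds at most one site. Hence $U$ is odd, preserves order, and is nonexpansive in every $\ell^p$.

In the row of $\{j\}$ place $M4^{-j}$ pulses of height $4^j$, and let $f=0$ elsewhere. Since $\sum_jM4^{-j}<M$, we can give all the pulses different distances from the beginnings of their rows. They advance at the same speed, so no two ever arrive at a junction together. We have $\|f\|_1=2^KM$.

A pulse entering a junction from the lower half passes unchanged, and one entering from the upper half loses $c$. The losses of a pulse from $\{j\}$ are distinct powers $4^i$ with $i<j$. It therefore retains at least two thirds of its height until it leaves the last row.

If $B$ has cardinality $2^k$ with $k\geqslant1$, every site in its row is visited by all the pulses originating in $B$ between times $1$ and $N=2^{k+1}M$. Their initial heights add up to $2^kM$, so $N^{-1}\sum_{n=1}^NU^nf\geqslant\frac13$ at that site. The number of such sites is $K2^KM=K\|f\|_1$. Q.E.D.

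## References

1. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.* **23** (2013), 1494–1505.
2. J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A* **280** (1975), 1511–1514.
3. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Functional Analysis* **28** (1978), 369–376.
4. Ph. Bénilan and M. G. Crandall, Completely accretive operators, *in* "Semigroup Theory and Evolution Equations," pp. 41–75, Dekker, New York, 1991.
5. S. Bortz, M. Egert, and O. Saari, Sobolev contractivity of gradient flow maximal functions, arXiv:1910.13150.
6. H. Brézis, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert," North-Holland, Amsterdam, 1973.
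7. R. E. Bruck, Jr., Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Functional Analysis* **18** (1975), 15–26.
8. R. V. Chacon and D. S. Ornstein, A general ergodic theorem, *Illinois J. Math.* **4** (1960), 153–160.
9. F. Cipriani and G. Grillo, Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces, *J. Reine Angew. Math.* **562** (2003), 201–235.
10. N. Dunford and J. T. Schwartz, Convergence almost everywhere of operator averages, *J. Rational Mech. Anal.* **5** (1956), 129–178.
11. E. Hopf, The general temporally discrete Markoff process, *J. Rational Mech. Anal.* **3** (1954), 13–45.
12. R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems* **18** (1998), 889–935.
13. M. A. Krasnosel'skii and A. V. Pokrovskii, "Systems with Hysteresis," Springer, Berlin, 1989.
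14. U. Krengel, An example concerning the nonlinear pointwise ergodic theorem, *Israel J. Math.* **58** (1987), 193–197.
15. U. Krengel and M. Lin, Order preserving nonexpansive operators in $L_1$, *Israel J. Math.* **58** (1987), 170–192.
16. C. Le Merdy and Q. Xu, Strong $q$-variation inequalities for analytic semigroups, *Ann. Inst. Fourier* **62** (2012), 2069–2097.
17. D. S. Ornstein, On the pointwise behavior of iterates of a self-adjoint operator, *J. Math. Mech.* **18** (1968), 473–477.
18. Y. Ouyang, D. Spector, and C. B. Stockdale, A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform, preprint, 2026.
19. S. Puchert, Characterization of nonlinear Dirichlet forms via contractions, arXiv:2502.03691.
20. G.-C. Rota, An "Alternierende Verfahren" for general positive operators, *Bull. Amer. Math. Soc.* **68** (1962), 95–102.
21. E. M. Stein, "Topics in Harmonic Analysis Related to the Littlewood–Paley Theory," Princeton Univ. Press, Princeton, 1970.
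22. R. Wittmann, Hopf's ergodic theorem for nonlinear operators, *Math. Ann.* **289** (1991), 239–253.
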